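# A Short Proof of the Error Bound for Sparse Uncertainty Propagation in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hou, Ramapuram Matavalam, Bose and Vaidya on propagating a distribution through a learned sparse conditional mean embedding (CME) operator. We substitute the learned trajectory into the exact recursion. Up to pruning, the resulting defect is governed by a single centered sample mean. The only outside probabilistic tool, apart from the inequalities of Jensen and Markov, is Hoeffding's lemma for a two-valued random variable. The argument holds for all times at once and improves the dependence on the regularization parameter. A two-state example shows how the constants must depend on the pruning rule.

*Keywords:* uncertainty propagation, RKHS, conditional mean embedding, sparse approximation

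## 1. Introduction

If the initial state of a dynamical system is random, then so is every later state, and one would like to compute these distributions without a model of the dynamics. Kernel methods do so by representing a distribution as a vector in a reproducing kernel Hilbert space (RKHS). One time step then becomes a linear map, the CME operator of Song et al. [1], which can be estimated from observed transitions.

The size of that estimate grows with the data. Hou et al. [2] therefore prune the data with the coherence criterion of Richard et al. [3], and their main theorem bounds the error after $t$ steps. Their proof combines a lemma on operator norms and an estimate for a difference of operator powers with two imported theorems. One is the concentration bound for kernel means in Muandet et al. [4, Theorem 3.4]. The other is Hou et al. [5, Theorem 1], which supplies the entire analysis of learning and pruning the operator. We know of no other proof of the result.

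This note makes two contributions. (1) We prove the theorem without either import, using one elementary lemma and three short steps. (2) We show that the stated small-$\varepsilon$ bound needs no coherence argument at all. It holds for every dictionary, because the normal equation of ridge regression saves half a power of the regularization parameter $\varepsilon$. Coherence is needed only to make the result uniform in the pruning threshold.

The nearest precedent for our method is Smale and Zhou [6], who express the sampling error of kernel ridge regression through a mean of residuals. Grünewälder et al. [7] identify the CME as a regressor, and Singh et al. [8] extend the analysis of [6] to the unpruned CME. We apply this device to the pruned estimator. Multistep error recursions appear in Zhu [9, Propositions 3.1 and 3.2], where the operator error is taken as an input. The pruning term $\sqrt{1-\gamma^2}$ is due to [5]. Our lemma is a standard inequality, and its proof adapts the hyperbolic cosine method of Pinelis [10].

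Section 2 fixes notation. Section 3 describes the estimator and states the theorem, and Section 4 gives the example. The complete proof is in Appendix A.

## 2. Preliminaries

### 2.1. RKHS and Hilbert–Schmidt Operators

Let $\kappa$ be a continuous positive semi-definite kernel on a subset $\mathbb X$ of a Euclidean space, with $\kappa(x,x)\le B$ for some $B>0$. Its RKHS $\mathcal H$ is separable, and the feature map $\phi(x)=\kappa(x,\cdot)$ satisfies $\|\phi(x)\|\le\sqrt B$.

For an operator, $\|\cdot\|$ denotes the operator norm, which is at most the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. We identify $\mathcal H\otimes\mathcal H$ with the space of Hilbert–Schmidt operators through $(f\otimes g)h=\langle g,h\rangle f$. Then

$$
\langle f\otimes g,V\rangle_{\rm HS}=\langle f,Vg\rangle,\qquad
\langle f\otimes g,f'\otimes g'\rangle_{\rm HS}=\langle f,f'\rangle\langle g,g'\rangle. \tag{1}
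$$

### 2.2. The Regularized CME Operator

Let $(X,X^+)$ be a random state and its successor. For $\varepsilon>0$, put

$$
A=\mathbb E[\phi(X^+)\otimes\phi(X)],\qquad
C=\mathbb E[\phi(X)\otimes\phi(X)],\qquad
U=A(C+\varepsilon\,\mathrm{Id})^{-1}. \tag{2}
$$

These are the operators $C_{X^+X}$, $C_{XX}$ and $\mathcal U_\varepsilon$ of [2]. As in that paper, the target is the regularized trajectory

$$
\mu_t=U^t\mu_0,\qquad \mu_0=\mathbb E\,\phi(X_0),\qquad t\in\mathbb N=\{0,1,\dots\},
$$

where $X_0$ is the initial state.

## 3. Propagating Uncertainty with a Sparse Operator

### 3.1. The Sparse Estimator

Let $(x_i,x_i^+)_{i=1}^M$ be i.i.d. copies of $(X,X^+)$, and let $(z_i)_{i=1}^N$ be i.i.d. copies of $X_0$. Write

$$
a_i=\phi(x_i^+)\otimes\phi(x_i),\qquad c_i=\phi(x_i)\otimes\phi(x_i).
$$

A *dictionary* is a set $\mathcal I\subseteq\{1,\dots,M\}$ of retained indices, which may depend on the data. Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\mathcal H\otimes\mathcal H$ onto the spans of $\{a_j:j\in\mathcal I\}$ and $\{c_j:j\in\mathcal I\}$, respectively. The least-squares estimators of [2, (19)–(20)] are

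$$
\widehat A=\frac1M\sum_{i=1}^M\Pi a_i,\qquad \widehat C=\frac1M\sum_{i=1}^M\Pi' c_i. \tag{3}
$$

The learned trajectory is

$$
\widehat\mu_0=\frac1N\sum_{i=1}^N\phi(z_i),\qquad
\widehat\mu_{t+1}=\widehat A(\widehat C+\varepsilon\,\mathrm{Id})^{-1}\widehat\mu_t. \tag{4}
$$

### 3.2. Pruning by Coherence

Fix $\gamma\in[0,1]$. Call two states $x,y$ *similar* if $\kappa(x,y)^2>\gamma\,\kappa(x,x)\kappa(y,y)$.

The procedure printed in [2, Section 3.1] discards a pair when *either* of its states is similar to the corresponding state of a retained pair. One can also read it as discarding a pair only when *both* are. The second rule produces what we call a *covering* dictionary: for every $i\notin\mathcal I$ there is a $j\in\mathcal I$ such that $x_i$ is similar to $x_j$ and $x_i^+$ is similar to $x_j^+$.

We treat both rules. For $\gamma=1$ neither discards anything, so the dictionary is covering.

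### 3.3. Theoretical Analysis

Define

$$
\Xi(\nu)=1+\sqrt{2\log(1/\nu)},\qquad
\psi(M,\gamma;\nu)=\frac{\Xi(\nu)}{\sqrt M}+\Big(1-\frac{|\mathcal I|}{M}\Big)\sqrt{1-\gamma^2}.
$$

Theorem 1 of [2] asserts that, with probability at least $1-\delta$, if $\widehat C$ is positive semi-definite, then

$$
\|\mu_t-\widehat\mu_t\|\le B^t\left[\frac{\Xi(\delta/2)}{\sqrt N}\,\mathcal O(\varepsilon^{-t})+t\,\psi(M,\gamma;\delta/4)\,\mathcal O(\varepsilon^{-(t+1)})\right]. \tag{5}
$$

The $\mathcal O$-notation refers to small $\varepsilon$, since [2, (A.10)] absorbs $\varepsilon^{-1}$ into $\mathcal O(\varepsilon^{-2})$. The cases $\delta=0,1$ are vacuous. We prove (5) with explicit constants.

**Theorem 1.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $L=B/\varepsilon$. With probability at least $1-\delta$, if $\widehat C$ is positive semi-definite, then for all $t\in\mathbb N$,*

$$
\|\mu_t-\widehat\mu_t\|\le\sqrt B\,L^t\left[\frac{\Xi(\delta/2)}{\sqrt N}+t\,K\,\psi(M,\gamma;\delta/2)\right] \tag{6}
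$$

*in each of the following cases:*

*(a) the dictionary is covering, $\varepsilon$ is arbitrary, and $K=1+\|A\|/\varepsilon$;*

*(b) the dictionary is arbitrary, $\varepsilon\le B(1-\gamma^2)$, and $K=\tfrac32B/\varepsilon$.*

In both cases $K=\mathcal O(\varepsilon^{-1})$, and $\psi(M,\gamma;\delta/2)\le\psi(M,\gamma;\delta/4)$. Hence (5) holds under either pruning rule, with implied constants that depend only on $B$.

Case (a) also yields the explicit formula [2, (A.10)] for every $\varepsilon>0$. Case (b) includes the "either" rule. The next section shows that for this rule the range of $\varepsilon$, or else the constant, has to depend on $\gamma$.

## 4. An Illustrative Example

Let $\mathbb X=\{-1,1\}$ and $\kappa(x,y)=(1+xy)/2$, so that $\phi(1),\phi(-1)$ form an orthonormal basis of $\mathcal H$. Let $X^+=\omega X$, where $X$ and $\omega$ are independent uniform signs, and let $X_0=1$. Then $C=\frac12\mathrm{Id}$ and

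$$
\widehat\mu_0=\mu_0=\phi(1),\qquad \mu_1=\frac{\phi(1)+\phi(-1)}{2+4\varepsilon}.
$$

The operator $\widehat C$ is diagonal with nonnegative entries. For $\gamma<1$, the "either" rule retains at most one pair with $x_j=1$. Thus $\widehat\mu_1$ is a multiple of a single basis vector, and every dataset gives

$$
\|\mu_1-\widehat\mu_1\|\ge\frac1{2+4\varepsilon}.
$$

For fixed $\varepsilon$, $\delta$ and $K$, however, the right side of (6) at $t=1$ tends to zero as $M,N\to\infty$ and $\gamma\uparrow1$. So under this rule no bound of the form (6) is uniform in $\gamma$ at fixed $\varepsilon$. In particular, the explicit formula [2, (A.10)] can fail under this rule, although (5) holds.

## 5. Conclusions

The propagation bound of [2] follows from the normal equation for $U$, two applications of one concentration inequality, and a scalar recursion. Independence is used only in the concentration inequality, so an extension to dependent data would need to replace only that ingredient.

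## Appendix A. Proof of Theorem 1

We use Hoeffding's lemma [11]: if a real random variable $Y$ lies in an interval of length $2r$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2r^2/2}$ for all $\lambda\in\mathbb R$. It extends to vectors as follows.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in a real separable Hilbert space, with mean $m$ and $\|\xi_i\|\le r$, where $r>0$. For $0<\nu\le\frac12$, with probability at least $1-\nu$,*

$$
\Big\|\frac1n\sum_{i=1}^n\xi_i-m\Big\|\le\frac{r\,\Xi(\nu)}{\sqrt n}.
$$

*Proof.* Fix $\lambda>0$ and a vector $s$. Write $s-m=bw$ with $b$ real and $\|w\|=1$. Since $|\langle w,\xi_1\rangle|\le r$, we can draw $\zeta\in\{-r,r\}$ with $\mathbb E[\zeta\mid\xi_1]=\langle w,\xi_1\rangle$. Then $\mathbb E[b+\zeta]=\langle w,s\rangle$ and

$$
\|s+\xi_1-m\|^2\le b^2+2b\langle w,\xi_1\rangle+r^2=\mathbb E[(b+\zeta)^2\mid\xi_1].
$$

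The function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$, by its power series. Jensen's inequality, followed by Hoeffding's lemma at $\pm\lambda$, gives

$$
\mathbb E\cosh(\lambda\|s+\xi_1-m\|)\le\mathbb E\cosh(\lambda(b+\zeta))\le e^{\lambda^2r^2/2}\cosh(\lambda\|s\|).
$$

Applying this to one summand of $S=\sum_i(\xi_i-m)$ at a time yields $\mathbb E\cosh(\lambda\|S\|)\le e^{n\lambda^2r^2/2}$. For $x>0$, Markov's inequality with $\lambda=x/(r\sqrt n)$ then gives

$$
\mathbb P(\|S\|\ge xr\sqrt n)\le2e^{-x^2/2}.
$$

Take $x=\Xi(\nu)$, and note that $\Xi(\nu)^2\ge2\log(2/\nu)$ for $\nu\le\frac12$. $\square$

*Proof of Theorem 1.* Put $u=\|U\|$ and $\Delta_t=\|\widehat\mu_t-\mu_t\|$. Each $a_i$ and $c_i$ has Hilbert–Schmidt norm at most $B$. Averaging and projecting preserve this bound, so $\|A\|,\|\widehat A\|\le B$. Since $C$ is positive semi-definite, $u\le\|A\|/\varepsilon\le L$.

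**Step 1: the normal equation.** The residuals

$$
\xi_i=a_i-Uc_i=\big(\phi(x_i^+)-U\phi(x_i)\big)\otimes\phi(x_i)
$$

are i.i.d. and satisfy $\|\xi_i\|_{\rm HS}\le(1+u)B$. By (2), their mean is $A-UC=\varepsilon U$. Pairing this identity with $U$, and using (1) and $\langle f-g,g\rangle\le\|f\|^2/4$, gives the familiar ridge estimate

$$
\varepsilon\|U\|_{\rm HS}^2=\mathbb E\big\langle\phi(X^+)-U\phi(X),\,U\phi(X)\big\rangle\le\frac B4,
\qquad\text{so}\qquad u\le\tfrac12\sqrt L. \tag{A.1}
$$

Apply Lemma 1 with $\nu=\delta/2$ to the $\phi(z_i)$ and to the $\xi_i$. With probability at least $1-\delta$,

$$
\Delta_0\le\frac{\sqrt B\,\Xi(\delta/2)}{\sqrt N},\qquad
\Big\|\frac1M\sum_{i=1}^M\xi_i-\varepsilon U\Big\|_{\rm HS}\le\frac{(1+u)B\,\Xi(\delta/2)}{\sqrt M}. \tag{A.2}
$$

We work on this event, which involves neither $t$ nor the dictionary.

**Step 2: the defect.** By (3),

$$
R:=\widehat A-U(\widehat C+\varepsilon\,\mathrm{Id})=\frac1M\sum_{i=1}^M\big(\Pi a_i-U\,\Pi'c_i\big)-\varepsilon U.
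$$

For $i\in\mathcal I$, the summand is exactly $\xi_i$. For $i\notin\mathcal I$, the projections move $a_i$ and $c_i$ by at most $\sigma B$, where $\sigma=1$ is always valid.

For a covering dictionary we may take $\sigma=\sqrt{1-\gamma^2}$. Indeed, by (1), cosines multiply under tensor products. So for the index $j\in\mathcal I$ that covers $i$, the cosine between $a_i$ and $a_j$ exceeds $\gamma$ in absolute value, and likewise for $c_i$ and $c_j$. Thus $a_i$ and $c_i$ lie within $B\sqrt{1-\gamma^2}$ of the lines spanned by $a_j$ and $c_j$.

Each of the $M-|\mathcal I|$ discarded summands therefore differs from $\xi_i$ by at most $(1+u)B\sigma$, and (A.2) gives

$$
\|R\|\le(1+u)B\eta,\qquad
\eta:=\frac{\Xi(\delta/2)}{\sqrt M}+\Big(1-\frac{|\mathcal I|}M\Big)\sigma. \tag{A.3}
$$

**Step 3: the recursion.** Suppose that $\widehat C$ is positive semi-definite. Then $\|(\widehat C+\varepsilon\,\mathrm{Id})^{-1}\|\le1/\varepsilon$, so (4) gives $\|\widehat\mu_t\|\le\sqrt B\,L^t$. By (4) and the definition of $R$,

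$$
\widehat\mu_{t+1}-\mu_{t+1}=U(\widehat\mu_t-\mu_t)+R(\widehat C+\varepsilon\,\mathrm{Id})^{-1}\widehat\mu_t .
$$

Taking norms and using (A.3),

$$
\Delta_{t+1}\le u\,\Delta_t+\sqrt B\,(1+u)\,\eta\,L^{t+1}. \tag{A.4}
$$

Since $u\le L$, induction from (A.2) yields

$$
\Delta_t\le\sqrt B\,L^t\left[\frac{\Xi(\delta/2)}{\sqrt N}+t\,(1+u)\,\eta\right].
$$

In case (a), $\eta=\psi(M,\gamma;\delta/2)$ and $1+u\le K$. In case (b), $1\le(1-\gamma^2)^{-1/2}\le\sqrt L$. Hence $\eta\le\sqrt L\,\psi(M,\gamma;\delta/2)$, and $1+u\le\frac32\sqrt L$ by (A.1). In both cases $(1+u)\eta\le K\psi(M,\gamma;\delta/2)$, which proves (6). $\square$

**Remark.** The recursion gives more than (6). If $\varepsilon\le B$, then $u\le\frac12\sqrt L\le\frac12L$ by (A.1). Summing (A.4) as a geometric series gives

$$
\|\mu_t-\widehat\mu_t\|\le\sqrt B\left[\Big(\frac L4\Big)^{t/2}\frac{\Xi(\delta/2)}{\sqrt N}+3\,L^{t+1/2}\,\eta\right].
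$$

For a covering dictionary, this replaces the factors $\varepsilon^{-t}$ and $t\,\varepsilon^{-(t+1)}$ in (5) by $\varepsilon^{-t/2}$ and $\varepsilon^{-(t+1/2)}$.
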